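\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\LB}{\mathcal{L}_B}
\newcommand{\Fr}{\mathcal{C}}
\newcommand{\df}{\mathsf{def}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Rule}{\mathsf{R}}
\newcommand{\SPALD}{\mathbb{SPALD}}
\newcommand{\Kt}{\mathit{Kt}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\title{How to Agree on a Tautology:\\ Undecidable Admissibility in\\
Public Announcement Logic with Boolean Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gattinger and Wang gave a complete axiomatization of public announcement logic
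with Boolean definitions. We show that their theorem cannot be extended from
valid formulas to admissible rules. With infinitely many letters and Boolean
substitutions, admissibility is undecidable over every class of frames in which
some world sees a different world, including the S5 frames, and the admissible
rules have no recursively enumerable basis. The problem is $\Pi^0_1$-complete for
a family of rules with two letters, two equations and one box. When the ordinary
modal logic of the frames is decidable, lowering any of these three numbers
restores decidability. The proof rests on a result about classical propositional
logic: it is undecidable whether two formulas in one letter have instances that
are instances of a common tautology.
\end{abstract}

\section{Introduction}

Two delegations have spent a week failing to agree, and their interpreter is
asked to draft a closing statement. It must commit nobody to anything, so it has
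to be a tautology. Each delegation also wants to report at home that the
statement has a particular form. Neither speaks the language of the draft, and
the interpreter may give each its own glossary. If the first wants to hear
$\neg q\to\neg q$ and the second $(q\land q)\to(q\land q)$, she writes $r\to r$
and explains $r$ in two ways. Can she always tell whether her task is possible?

Agreement of this kind is the subject of the logic of Gattinger and
Wang~\cite{GW}. It adds to public announcement logic (PAL) equations $P\equiv Q$,
which say that two Boolean formulas become identical when the definitions in
force at the current world are unfolded. Their main theorem is that a proof
system $\SPALD$ proves exactly the valid formulas. They also observe that one
familiar rule, necessitation for announcements, is admissible, while another,
replacement of equivalents, is not. The natural strengthening of their theorem
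would be a system that derives every admissible rule.

The interpreter's question is a question about such rules. Suppose the requested
forms $P$ and $Q$ are written in the letter $q$, which each glossary may define
as well. Her task is impossible exactly when the rule
\[
 \Rule_i(P,Q):\qquad
 \frac{p}{(p\equiv P)\to\Box_i(p\not\equiv Q)}
\]
is admissible. We prove that no algorithm decides this. Throughout, there are
infinitely many letters, and substitutions replace letters by Boolean formulas.
Our results are as follows.
\begin{itemize}
\item If some frame in the class has an $i$-edge between distinct worlds, then
 admissibility of $\Rule_i(P,Q)$ is $\Pi^0_1$-complete. Hence no recursively
 enumerable set of valid axioms and admissible rules derives all admissible rules
 (Theorem~\ref{thm:main}).
\item This is sharp. Admissibility is coNP-complete if all edges are loops, and
 also for rules without boxes. If the ordinary modal logic of the frames is
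 decidable, then so is admissibility for rules with one letter or one equation
 (Theorem~\ref{thm:dec}).
\item Adding an operator for knowing a sentence by its tautological form makes
 the valid formulas themselves not recursively enumerable, provided some world
 has two successors for the agent concerned (Theorem~\ref{thm:form}).
\end{itemize}

Admissibility is decidable for S4, S5 and many other transitive modal
logics~\cite{Rybakov}. Chagrov~\cite{Chagrov} constructed a decidable modal logic
for which it is not. Wolter and Zakharyaschev~\cite{WZ} proved undecidability for
K and K4 with the universal modality, and a recent preprint of
Pawlowski~\cite{Pawlowski} does so for K itself. The last two results hold
already for \emph{unifiability}, the question whether a formula has a valid
instance. All three concern the substitution of modal formulas, and none has an
analogue for S5 or for the logic of one finite frame. Our lower bound holds on a
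single two-world S5 frame, where validity and unifiability are both decidable.

The proof uses two existing tools. One is the least general generalization of
Plotkin~\cite{Plotkin} and Reynolds~\cite{Reynolds}. The other is Plaisted's
shifted pairing~\cite{Plaisted}, as used by Levy and Veanes~\cite{LV} to sharpen
Goldfarb's theorem that second-order unification is undecidable~\cite{Goldfarb}.
The new steps are to express tree equations by asking that one generalization be
a tautology, and then to reduce the number of letters to one.

Section~\ref{sec:logic} recalls the logic, Section~\ref{sec:dec} treats the
decidable cases, and Section~\ref{sec:undec} proves the lower bound.
Section~\ref{sec:form} applies it to the extended language.

\section{PAL with Boolean Definitions and Its Rules}\label{sec:logic}

\subsection{Language, Models, Semantics}

Fix a countably infinite set $\Prop$ of letters and a finite nonempty set $I$ of
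agents. The first two definitions are those of~\cite{GW}.

\begin{definition}[Language]
The Boolean formulas, which form the set $\LB$, and the formulas are given by
\[
 P::=p\mid\neg P\mid(P\land P),\qquad
 \phi::=P\mid P\equiv P\mid\neg\phi\mid(\phi\land\phi)\mid\Box_i\phi\mid[\phi]\phi.
\]
Other connectives are abbreviations, and long conjunctions are bracketed to the
right. We call $P\equiv Q$ an \emph{equation}.
\end{definition}

A \emph{substitution} is a map $\Prop\to\LB$, extended to formulas as usual. If
$q$ is the only letter of $P$, then $P(F)$ is the result of substituting $F$ for
$q$. The sign $=$ between formulas means syntactic identity.

\begin{definition}[Models and Semantics]
A \emph{model} consists of a frame $(W,(R_i)_{i\in I})$ and, for each world $w$,
a valuation $V_w$ and a substitution $\df_w$ such that
\begin{enumerate}
\item[(M1)] $\df_wP=\df_wQ$ implies $V_w(P)=V_w(Q)$;
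\item[(M2)] $\df_w$ fixes every letter that occurs in some $\df_wp$.
\end{enumerate}
A letter $p$ is true at $w$ iff $V_w(p)=1$, and $P\equiv Q$ is true at $w$ iff
$\df_wP=\df_wQ$. The connectives and $\Box_i$ have their Kripke semantics. The
formula $[\phi]\psi$ is true at $w$ iff $\phi$ is false at $w$ or $\psi$ is true
at $w$ in the restriction of the model to the $\phi$-worlds.
\end{definition}

By (M2), $\df_w$ is idempotent, so (M1) gives $V_w(P)=V_w(\df_wP)$. We fix a
nonempty class $\Fr$ of frames and call a formula \emph{valid} if it is true
everywhere in all models on these frames. Gattinger and Wang prove that, for the
class of all frames, the valid formulas are exactly the theorems of $\SPALD$. The
rules of that system are modus ponens and necessitation for $\Box_i$.

\begin{definition}[Rules]
A rule $\phi/\psi$ is \emph{admissible} if, for every substitution $\sigma$,
validity of $\sigma\phi$ implies validity of $\sigma\psi$. Several premises are
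read as their conjunction. The rule is \emph{derivable} in a system if $\psi$ can
be obtained from $\phi$ using substitution instances of the system's axioms and
rules.
\end{definition}

Only Boolean formulas can be substituted into an equation. One could allow modal
formulas to replace letters that occur in no equation. This would not affect the
admissibility of $\Rule_i(P,Q)$, since both of its letters occur in equations.

\begin{lemma}\label{lem:realize}
Let $A$ be a finite set of letters, $\theta$ a substitution and $v$ a valuation.
There are $\df$ and $V$ satisfying (M1) and (M2) such that, for all $P,Q$ over
$A$, we have $V(P)=v(\theta P)$, and $\df P=\df Q$ iff $\theta P=\theta Q$.
\end{lemma}
\begin{proof}
Take a bijection $\eta\colon\Prop\to\Prop\setminus A$. Put $\df\,p=\eta\theta p$
for $p\in A$ and $\df\,p=p$ otherwise, and put $V(P)=v(\eta^{-1}\df P)$.
\end{proof}

\begin{lemma}\label{lem:inj}
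Let $A\subseteq\Prop$, and suppose that $\theta p=\theta P$ implies $P=p$ for all
$p\in A$ and all $P$ over $A$. Then $\theta$ is injective on the Boolean formulas
over $A$. In particular, every substitution is injective on the Boolean formulas
in one given letter.
\end{lemma}
\begin{proof}
Let $\theta P=\theta Q$. If $P$ or $Q$ is a letter, use the hypothesis. Otherwise
they have the same main connective and we use induction. For $A=\{p\}$ the
hypothesis holds because $\theta P$ is longer than $\theta p$ whenever $P\neq p$.
\end{proof}

\subsection{Examples}

In both examples $\Fr$ is the class of all frames.

\begin{example}[Agreement is possible]
Let $P=(\neg q\to\neg q)$ and $Q=((q\land q)\to(q\land q))$. Substituting
$r\to r$ for $p$ makes the premise of $\Rule_i(P,Q)$ valid. The conclusion fails
at a world that defines $r$ as $\neg q$ and sees a world that defines $r$ as
$(q\land q)$. So the rule is not admissible.
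\end{example}

\begin{example}[True for different reasons]\label{ex:different}
Let $O=(q\land\neg q)$, $P=(\neg O\lor O)$ and $Q=(O\lor\neg O)$. In each
disjunct, one of $P,Q$ has a negation where the other has a conjunction. A
formula with instances $P(F)$ and $Q(G)$ therefore also has $r\lor r'$ as an
instance (see Lemma~\ref{lem:meet}), so it is not a tautology. Hence
$\Rule_i(P,Q)$ is admissible.

The rule is not derivable in $\SPALD$. Take two $i$-related worlds that define
$p$ as $P$ and as $Q$. The premise is true throughout this model, a property
preserved by modus ponens and necessitation, but the conclusion is not.
\end{example}

\section{Decidable Cases}\label{sec:dec}

We recall a fact about syntactic unification. If a finite set of equations over
$A$ has a unifier, then it has an idempotent \emph{most general} unifier $\theta$,
which involves only letters of $A$. The unifiers are then exactly the $\rho$ with
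$\rho\theta=\rho$. One can test for existence and compute $\theta$, as a directed
acyclic graph, in polynomial time~\cite{PW}.

\begin{definition}[Types and Spectra]
Fix a finite set $A$ of letters and a finite set $E$ of equations over $A$. A
\emph{type} is a map $t\colon A\cup E\to\{0,1\}$. The \emph{spectrum} $S_\sigma$
of a substitution $\sigma$ consists of the types $t$ such that some world of some
model gives $\sigma\chi$ the value $t(\chi)$ for all $\chi\in A\cup E$. A type is
\emph{realizable} if it is in the spectrum of the identity.

Let $S$ be a nonempty set of types. A formula built from $A\cup E$ is
\emph{$S$-valid} if it is true everywhere whenever the worlds of a frame in $\Fr$
are labelled with types from $S$, and letters and equations are evaluated by the
labels.
\end{definition}

Conditions (M1) and (M2) concern one world at a time. Therefore
\begin{equation}\label{eq:spec}
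 \sigma\phi\text{ is valid}\iff\phi\text{ is $S_\sigma$-valid}.
\end{equation}
Lemma~\ref{lem:realize}, applied to $\df_w\circ\sigma$ and $V_w$, shows that all
types in $S_\sigma$ are realizable. In particular, validity is closed under
substitution.

\begin{lemma}\label{lem:types}\leavevmode
\begin{enumerate}
\item[(i)] Realizability of a type is decidable in polynomial time.
\item[(ii)] If $t$ is realizable, then $\{t\}$ is a spectrum.
\item[(iii)] If the ordinary modal logic of $\Fr$ is decidable, then so is
 $S$-validity, given $S$ and the formula.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We claim that $t$ is realizable iff the equations true under $t$ have a most
general unifier $\theta$, this $\theta$ unifies no equation false under $t$, and
$t(p)=t(\theta p)$ for all $p\in A$. These conditions can be checked on the graph
of $\theta$. They suffice by Lemma~\ref{lem:realize}. If $w$ realizes $t$, then
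$\df_w$ unifies the true equations, so $\theta$ exists and $\df_w\theta=\df_w$.
This gives the second condition and, with (M1), the third.

(ii) We adapt the usual proof that admissible rules of classical logic are
derivable, which substitutes constants for letters. Let $w$ realize $t$,
enumerate $\Prop$ as $p_1,p_2,\dots$, and put
\[
 O_j=(\neg^j(q\land q)\land\neg^{j+1}(q\land q)).
\]
Each $O_j$ is a contradiction. Let $gp_j=\neg O_j$ if $V_w(p_j)=1$, and
$gp_j=O_j$ otherwise. If $gp_j=gP$, then $p_j$ is the only letter of $P$, since
$O_k$ is not a subformula of $gp_j$ for $k\ne j$. Comparing lengths gives
$P=p_j$. So $g$ is injective by Lemma~\ref{lem:inj}.

Put $\tau=g\circ\df_w$, and let $u$ be any world of any model. The value of
$\tau p$ at $u$ is $V_w(\df_wp)=V_w(p)$. All values of $\tau$ are formulas in
$q$, so $\df_u\tau P=\df_u\tau Q$ iff $\tau P=\tau Q$ iff $\df_wP=\df_wQ$. Thus
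$S_\tau=\{t\}$.

(iii) Treat equations as new letters and remove announcements by the PAL
reduction axioms. Let the resulting formula $\phi$ have modal depth $d$, let
$\Delta$ say that the current label is in $S$, and write $\Box\chi$ for
$\bigwedge_i\Box_i\chi$. Labels more than $d$ steps away do not affect $\phi$ and
can be changed to members of $S$. So $\phi$ is $S$-valid iff
$(\bigwedge_{k=0}^{d}\Box^k\Delta)\to\phi$ is in the modal logic of $\Fr$.
\end{proof}

\begin{lemma}\label{lem:one}
If $|E|\le1$, then the set of all spectra is computable from $A$ and $E$.
\end{lemma}
\begin{proof}
If $E$ is empty, every nonempty set of valuations of $A$ is a spectrum, by
functional completeness. An equation whose sides are identical, or not unifiable,
has a fixed truth value in all instances, so these cases reduce to the first.

Now let $E=\{P\equiv Q\}$ with $P\neq Q$ and most general unifier $\theta$. The
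set $B=\{p\in A\mid\theta p\ne p\}$ is nonempty, and its letters occur in no
$\theta p$. So the set $S^*$ of valuations $v$ of $A$ with $v(p)=v(\theta p)$ for
all $p\in A$ is nonempty. Write a set of types as a pair of sets of valuations,
first those with the equation false and then those with it true. We claim that
the spectra are exactly the pairs
\begin{equation}\label{eq:pairs}
 (S_0\cup S_1,S_1),\quad(\emptyset,S_1),\quad(S_0,\emptyset),
 \qquad\text{where }S_0\ne\emptyset\text{ and }\emptyset\ne S_1\subseteq S^*.
\end{equation}

The second component of any $S_\sigma$ is contained in $S^*$, by the proof of
Lemma~\ref{lem:types}(i). If $\sigma P=\sigma Q$, the first component is empty.
Otherwise it contains the second, since we can keep the valuation of a world and
replace its definitions by the identity. As $S_\sigma$ is nonempty, it is listed
in~\eqref{eq:pairs}.

Conversely, fix $S_0$ and $S_1$. A \emph{slot} is either a letter of
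$A\setminus B$ or an occurrence of a letter in $\theta p$ for some $p\in B$.
Number the slots $1,\dots,m$. Formulas $H_1,\dots,H_m$ determine a substitution
$\sigma$ on $A$, obtained from $\theta$ by writing $H_j$ in slot $j$. A
substitution $\rho$ unifies $\sigma P$ and $\sigma Q$ iff $\rho H_j=\rho H_k$
whenever slots $j$ and $k$ carry the same letter. There is such a pair with
$j\ne k$, because $B\ne\emptyset$.

Likewise, truth values for the slots induce a valuation of $A$. Every valuation
is induced in this way, since a formula without repeated letters takes both
values and different $p$ use different slots. A valuation in $S^*$ is induced by
giving each slot the value of its letter.

For a slot $j$ carrying the letter $r$, put
\[
 H_j=F_r(\bar z,a,\dots,a,b,a,\dots,a).
\]
Here $\bar z,a,b$ are distinct letters, the arguments after $\bar z$ are numbered
$0,\dots,m$, and $b$ is argument $j$. We require every argument to occur in
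$F_r$. Then $\rho$ unifies $\sigma P$ and $\sigma Q$ iff $\rho a=\rho b$. When
$a$ and $b$ have different truth values, the values of the arguments determine
$j$, so the slots can be given values independently. With $\bar z$ long enough,
we can therefore choose the $F_r$ so that, as $\bar z$ varies, the induced
valuation ranges over $S_1$ when $a$ and $b$ have the same value, and over $S_0$
when they do not. Then $S_\sigma=(S_0\cup S_1,S_1)$. Replacing $b$ by $a$ gives
$(\emptyset,S_1)$, and replacing $b$ by $\neg a$ gives $(S_0,\emptyset)$.
\end{proof}

\begin{theorem}\label{thm:dec}\leavevmode
\begin{enumerate}
\item[(a)] A rule $\phi/\psi$ without boxes is admissible iff $\phi\to\psi$ is
 valid. Admissibility of such rules is coNP-complete.
\item[(b)] If every edge of every frame in $\Fr$ is a loop, then admissibility is
 coNP-complete.
\item[(c)] If the ordinary modal logic of $\Fr$ is decidable, then so are
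 validity, unifiability, and admissibility of rules that contain only one letter
 or at most one distinct equation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $\phi\to\psi$ is valid, so are its instances, and the rule is admissible.
Without boxes, truth at a world depends only on its type. So if $\phi\to\psi$ is
not valid, some realizable type satisfies $\phi\land\neg\psi$, and the rule is
not admissible by Lemma~\ref{lem:types}(ii) and~\eqref{eq:spec}. Guessing this
type gives the upper bound. Boolean rules give the lower bound.

(b) For $J\subseteq I$, obtain $\phi^J$ by recursively replacing $\Box_i\chi$
with $\chi$ if $i\in J$, and with a fixed tautology otherwise. At a world that
has loops for exactly the agents in $J$, the formulas $\sigma\phi$ and
$\sigma\phi^J$ agree. Let $\phi^\circ$ be the conjunction of the $\phi^J$ over
the sets $J$ that occur in $\Fr$. Then $\phi/\psi$ is admissible iff
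$\phi^\circ/\psi^\circ$ is, and (a) applies.

(c) Validity is $S$-validity for the set $S$ of realizable types.
By~\eqref{eq:spec} and Lemma~\ref{lem:types}(ii), a formula is unifiable iff it
is $\{t\}$-valid for some realizable $t$. A rule $\phi/\psi$ is admissible iff,
for each spectrum $S$, $S$-validity of $\phi$ implies that of $\psi$. For at most
one equation, Lemmas~\ref{lem:types}(iii) and~\ref{lem:one} decide this. In a
rule with one letter, the sides of each equation are identical or not unifiable,
by Lemma~\ref{lem:inj}. So all equations can be replaced by tautologies or
contradictions.
\end{proof}

By (a) and the completeness theorem of~\cite{GW}, $\SPALD$ derives every
admissible rule without boxes. Example~\ref{ex:different} shows that this fails
with one box. We next show that the failure has no effective repair.

\section{Undecidability}\label{sec:undec}

Until Theorem~\ref{thm:main}, all formulas in this section are Boolean.

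\begin{definition}
Formulas $P$ and $Q$ are \emph{reconcilable} if some instance of $P$ and some
instance of $Q$ are both instances of one tautology. The substitutions involved
may all be different.
\end{definition}

The following lemma is the core of the paper.

\begin{lemma}\label{lem:central}
Reconcilability of two formulas in the single letter $q$ is $\Sigma^0_1$-complete.
\end{lemma}

We first describe reconcilability through least general
generalizations~\cite{Plotkin,Reynolds}. We then express halting by tree
equations, express these by reconcilability, and remove all letters but one.

\begin{definition}[Meet]
Choose pairwise distinct letters $m_{F,G}$ for $F,G\in\LB$. Define
\[
 \neg F\sqcap\neg G=\neg(F\sqcap G),\qquad
 (F_1\land F_2)\sqcap(G_1\land G_2)=((F_1\sqcap G_1)\land(F_2\sqcap G_2)).
\]
In all other cases we say that $F$ and $G$ \emph{clash}, and put
$F\sqcap G=m_{F,G}$.
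\end{definition}

Note that $F\sqcap G$ and $G\sqcap F$ differ only by a renaming of letters.

\begin{lemma}\label{lem:meet}\leavevmode
\begin{enumerate}
\item[(i)] The formula $\theta B\sqcap\theta'B$ results from $B$ by replacing
 each letter $p$ with $\theta p\sqcap\theta'p$.
\item[(ii)] $F$ and $G$ are instances of a common tautology iff $F\sqcap G$ is a
 tautology.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is an induction on $B$. For (ii), if $F$ and $G$ are instances of $T$,
then so is $F\sqcap G$ by (i). Conversely, replacing each $m_{F',G'}$ by $F'$, or
each by $G'$, turns $F\sqcap G$ into $F$, or into $G$.
\end{proof}

\begin{definition}[Trees]
A \emph{tree} over a finite alphabet $\Sigma$ is a symbol of $\Sigma$, the extra
leaf $*$, or a pair $\pr st$ of trees. It is \emph{clean} if it does not contain
$*$. A \emph{morphism} $\mu$ assigns a clean tree to each symbol, and is extended
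by $\mu(*)=*$ and $\mu\pr st=\pr{\mu s}{\mu t}$. It is \emph{expanding} if it
sends every symbol of $\Sigma$ to a pair.
\end{definition}

The next lemma is a variant of the undecidability of second-order unification
with ground arguments~\cite{LV}, and its proof is by shifted pairing. We include
it because we need this exact form, with the uncontrolled leaf $*$.

\begin{lemma}\label{lem:trees}
From a Turing machine $M$ one can compute an alphabet and expanding morphisms
$\mu_1,\dots,\mu_5$ with the following properties. If the system
\begin{equation}\label{eq:system}
 \mu_1X=Z_1,\quad \mu_2X=\pr{Z_1}{Z_2},\quad \mu_3Y=Z_2,\quad
 \mu_4Y=Z_3,\quad \mu_5Y=\pr{Z_4}{Z_3}
\end{equation}
has a solution in trees, then $M$ halts on the blank tape. If $M$ halts on the
blank tape, there is a solution in which all six trees are clean pairs.
\end{lemma}
\begin{proof}
We may assume that $M$ is deterministic, has a one-way infinite tape that it
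never leaves, and makes at least one step. A configuration is a word of cell
contents, exactly one of which also records the head and the state. The initial
configuration $c_0$ has length one. We write the successor of a configuration of
length $n$ with length $n+1$, adding a blank cell before the step.

Write $[s_1,\dots,s_n;e]$ for $\pr{s_1}{\pr{s_2}{\cdots\pr{s_n}{e}\cdots}}$. Take
symbols $d_{c,c'}$ and $e_c$ for cell contents $c,c'$, and a symbol $\#$. A
\emph{row} is a tree $[d_{c_1,c_1'},\dots,d_{c_n,c_n'};e_c]$ such that
$c_1'\cdots c_n'c$ is the successor of the configuration $c_1\cdots c_n$. It is
\emph{final} if that successor is halting. A \emph{table} is a tree
$[r_k,\dots,r_1;\#]$, where $k\ge1$, the $r_j$ are rows and $r_k$ is final. The
rows of a table need not fit together.

A finite automaton reading the leaves of a list can check that it is a row, or a
final row. So these two sets are generated, from nonterminals $N_{\rm row}$ and
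$N_{\rm fin}$, by productions of the forms $N\to\pr{d_{c,c'}}{N'}$ and
$N\to e_c$. Add
\[
 N_0\to\pr{N_{\rm fin}}{N_1},\qquad N_1\to\pr{N_{\rm row}}{N_1},\qquad N_1\to\#.
\]
The trees without nonterminals that are derivable from $N_0$ are exactly the
tables. No production has the form $N\to\pr Nt$. Let $\Sigma$ consist of the cell
contents, the terminals and nonterminals, a symbol for each production, and a
symbol $\$$.

\emph{Derivations.} For the symbol $f$ of a production $N\to t$, put $\beta f=N$
and $\alpha f=t$. Put $\beta\$=\$$ and $\alpha\$=\pr{\$}{N_0}$, and let $\alpha$
and $\beta$ fix all other symbols. We show by induction on $X$ that
\begin{equation}\label{eq:first}
 \alpha X=\pr{\beta X}{Y}
\end{equation}
implies that $Y$ is derivable from $N_0$. If $X$ is a leaf, the form of the
productions forces $X=\$$, so $Y=N_0$. If $X=\pr{X_1}{X_2}$, then
$\alpha X_1=\pr{\beta X_1}{\beta X_2}$ and $Y=\alpha X_2$. By induction
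$\beta X_2$ is derivable. In particular, $X_2$ does not contain $\$$. Applying the
productions named at the leaves of $X_2$ then rewrites $\beta X_2$ to $Y$.

Conversely, for every derivable $Y$ some clean $X$ satisfies~\eqref{eq:first}.
For $N_0$ take $\$$. If $X$ works for $Y$, and $Y'$ arises by applying the
production $f$ at one leaf, then $\pr{X}{X'}$ works for $Y'$, where $X'$ is $Y$
with that leaf replaced by $f$.

\emph{Fitting the rows together.} Define $\gamma$ and $\delta$ by
\[
\begin{array}{c|cccc}
 & d_{c,c'} & e_c & \# & \text{nonterminal }N\\\hline
 \gamma & c' & \pr{c}{\#} & \pr{[c_0;\#]}{\#} & \#\\
 \delta & c & \# & \# & N
\end{array}
\]
and let both send all other symbols to $\#$. Suppose that $Y$ is derivable and
\begin{equation}\label{eq:second}
 \gamma Y=\pr{Z}{\delta Y}.
\end{equation}
There is no nonterminal in $\gamma Y$, hence none in $\delta Y$, hence none in
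$Y$. So $Y$ is a table. For a table $[r_k,\dots,r_1;\#]$,
equation~\eqref{eq:second} says exactly that
\[
 \delta r_1=[c_0;\#],\qquad \delta r_{j+1}=\gamma r_j\ \ (1\le j<k),\qquad
 Z=\gamma r_k.
\]
Since $\delta$ and $\gamma$ extract the old and the new configuration from a row,
the first two conditions say that the rows form a halting run. Thus
\eqref{eq:first} and~\eqref{eq:second} have a common solution iff $M$ halts. In
that case there is a clean solution in which $X$ and $Y$ are pairs.

\emph{Expanding.} Let $\kappa a=\pr aa$ for $a\in\Sigma$. No tree is mapped by
$\kappa$ to a symbol of $\Sigma$, and it follows by induction that $\kappa$ is
injective. Let $\mu_1,\dots,\mu_5$ be
$\kappa\beta,\kappa\alpha,\kappa,\kappa\delta,\kappa\gamma$. The first three
equations of~\eqref{eq:system} give $\kappa\alpha X=\kappa\pr{\beta X}{Y}$, and
so~\eqref{eq:first}. The last two give
$\kappa\gamma Y=\pr{Z_4}{\kappa\delta Y}$. Here $\gamma Y$ is not $*$, and it is
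not a symbol because $\kappa\delta Y$ is not a symbol. So it is a pair, and
\eqref{eq:second} holds for some $Z$. Conversely, applying $\kappa$ to both
equations turns the clean solution above into a solution of~\eqref{eq:system} in
clean pairs.
\end{proof}

Call an instance of a formula \emph{conjunctive} if it is obtained by replacing
every letter with a formula whose main connective is $\land$.

\begin{lemma}\label{lem:patterns}
From a Turing machine $M$ one can compute formulas $P_0$ and $Q_0$ with the
following properties. If they are reconcilable, then $M$ halts on the blank tape.
If $M$ halts on the blank tape, they have conjunctive instances whose meet is a
tautology.
\end{lemma}
\begin{proof}
Take the morphisms of Lemma~\ref{lem:trees}, with $\Sigma=\{1,\dots,n\}$. For a
formula $D$ and $a\in\Sigma$, put
\[
 D_a=(\neg^aD\land\neg^{n-a}D),\qquad k_a(D)=\neg\neg(D_a\land\neg D_a).
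\]
We call the $k_a(D)$ the \emph{$D$-codes}. They are pairwise distinct
contradictions of equal length, and each is a negation. For a clean tree $s$,
obtain $\enc_Ds$ by replacing each symbol $a$ with $k_a(D)$ and each pair with a
conjunction. For an arbitrary formula $F$, define the tree
\[
 \dec_DF=\begin{cases}
 \pr{\dec_DF_1}{\dec_DF_2}&\text{if }F=(F_1\land F_2),\\
 a&\text{if }F=k_a(D),\\
 *&\text{otherwise.}\end{cases}
\]
Then $\dec_D\enc_Ds=s$.

Fix formulas $D,D'$ and an expanding morphism $\mu$. The negation $k_a(D)$ clashes
with the conjunction $\enc_{D'}(\mu a)$, so their meet is a letter $h_a$. Let
$H_\mu=\bigwedge_{a}h_a$. For a clean tree $s$, the meet
$\enc_Ds\sqcap\enc_{D'}(\mu s)$ is built from the $h_a$ by conjunction, so
$H_\mu$ implies it. We claim the following converse, for all formulas $F,G$:
\begin{equation}\label{eq:decode}
 \text{if }H_\mu\to(F\sqcap G)\text{ is a tautology, then }
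 \mu(\dec_DF)=\dec_{D'}G.
\end{equation}

The proof is by induction on $F$. If $F$ and $G$ are conjunctions, then $H_\mu$
implies both conjuncts of the meet and the induction hypothesis applies. If they
clash, then $m_{F,G}$ must be some $h_a$. So $F=k_a(D)$ and
$G=\enc_{D'}(\mu a)$, and both sides equal $\mu a$.

Suppose that both are negations. It suffices to show that $F$ is not a $D$-code
and $G$ is not a $D'$-code, for then both sides equal $*$. Every letter of
$F\sqcap G$ has the form $m_{F',G'}$ with proper subformulas $F'$ of $F$ and $G'$
of $G$. If $F$ were a $D$-code, each $F'$ would be shorter than every $k_a(D)$.
If $G$ were a $D'$-code, each $G'$ would be shorter than every
$\enc_{D'}(\mu a)$. In either case no $h_a$ would occur in $F\sqcap G$, which
would then be a tautology itself. By Lemma~\ref{lem:meet}(ii), $F$ and $G$ would
be tautologies, whereas codes are contradictions. This proves~\eqref{eq:decode}.

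Take distinct letters $c,x,y,z_1,\dots,z_4$. Let $L_1,\dots,L_5$ be $x,x,y,y,y$,
and let $L_1',\dots,L_5'$ be $z_1,(z_1\land z_2),z_2,z_3,(z_4\land z_3)$. Put
\[
 P_0=\bigwedge_{j=1}^5\Bigl(\bigl(\bigwedge_a k_a(c)\bigr)\to L_j\Bigr),\qquad
 Q_0=\bigwedge_{j=1}^5\Bigl(\bigl(\bigwedge_a\enc_c(\mu_ja)\bigr)\to L_j'\Bigr).
\]
For substitutions $\theta,\theta'$ with $\theta c=D$ and $\theta'c=D'$,
Lemma~\ref{lem:meet}(i) gives
\[
 \theta P_0\sqcap\theta'Q_0=
 \bigwedge_{j=1}^5\bigl(H_{\mu_j}\to(\theta L_j\sqcap\theta'L_j')\bigr).
\]
If this is a tautology, then by~\eqref{eq:decode} the trees $\dec_D\theta x$,
$\dec_D\theta y$ and $\dec_{D'}\theta'z_j$ solve~\eqref{eq:system}, so $M$ halts.
If $M$ halts, take $D=D'=(q\land q)$ and substitute the encodings of a solution
in clean pairs. Both instances are conjunctive, and their meet is a tautology.
\end{proof}

With only one letter, a formula cannot name the parts of what is substituted for
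it. We get around this by letting each side of the meet inspect the other.

\begin{example}\label{ex:probe}
Let $o=\neg(q\land q)$ and $o'=\neg\neg(q\land q)$. For a formula $F$, consider
\[
 \bigl((F\sqcap(o\land o'))\land(F\sqcap(o'\land o))\bigr)\to(F\sqcap(o\land o)).
\]
If $F=(F_1\land F_2)$, the antecedent has $F_1\sqcap o$ and $F_2\sqcap o$ among
its conjuncts, so this is a tautology. Otherwise the three meets are distinct
letters, and it is not. So the formula tests whether $F$ is a conjunction.
\end{example}

\begin{lemma}\label{lem:probe}
From a formula $P$ one can compute formulas $S_P$ and $T_P$ in the single letter
$q$ such that, for all formulas $F$ and $G$,
\[
 S_P(F)\sqcap T_P(G)\text{ is a tautology}\iff
 F\text{ is a conjunctive instance of }P.
\]
\end{lemma}
\begin{proof}
A \emph{path} is a word over $\{\mathsf n,\mathsf l,\mathsf r\}$. The step
$\mathsf n$ enters a negation, and $\mathsf l$ and $\mathsf r$ enter the two
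sides of a conjunction. If the path $\pi$ can be followed in $F$, we write
$F|_\pi$ for the subformula reached. Thus $F$ is a conjunctive instance of $P$
iff
\begin{enumerate}
\item[(A)] $F|_\pi$ is defined and is a conjunction, for each path $\pi$ leading
 to a letter in $P$;
\item[(B)] $F|_\pi=F|_\rho$ whenever $\pi$ and $\rho$ lead to the same letter in
 $P$.
\end{enumerate}

\emph{The tests.} A \emph{$\pi$-context} $C$ is a formula with one hole, reached
by $\pi$, in which the other conjunct at each step $\mathsf l$ or $\mathsf r$ is
one of the \emph{side formulas} $\neg q$ and $(\neg q\land q)$. There are finitely
many $\pi$-contexts. For a formula $s$ in the letter $q$, let $C[s]$ be the
result of filling the hole with $s$. Given $F$ and $G$, let $C^*(s)$ be the
formula $F\sqcap(C[s](G))$, negated if $\pi$ has an odd number of steps
$\mathsf n$. With $o,o'$ as in Example~\ref{ex:probe}, form the tests
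\begin{gather}
 \bigl(C^*(o\land o')\land C^*(o'\land o)\bigr)\to C^*(o\land o),\label{eq:A}\\
 \bigl(C_1^*(o)\land C_2^*(o')\bigr)\to\bigl(C_1^*(o')\lor C_2^*(o)\bigr).\label{eq:B}
\end{gather}
We take~\eqref{eq:A} for all $\pi$ as in (A) and all $\pi$-contexts $C$. We
take~\eqref{eq:B} for all $\pi,\rho$ as in (B), all $\pi$-contexts $C_1$ and all
$\rho$-contexts $C_2$. The conjunction of all tests has the form
$B(F\sqcap s_1(G),\dots,F\sqcap s_m(G))$, where $B$ and the $s_j$ are computable
from $P$ alone. Put $S_P=B(q,\dots,q)$ and $T_P=B(s_1,\dots,s_m)$. By
Lemma~\ref{lem:meet}(i), this conjunction is $S_P(F)\sqcap T_P(G)$.

\emph{Suppose that (A) and (B) hold.} Let $C$ be a $\pi$-context, with $\pi$ as
in (A). Then $C^*(s)$ consists of $F|_\pi\sqcap s(G)$ inside a context that does
not depend on $s$, under an even number of negations. So under any fixed
valuation, either $C^*(s)$ has the same value for all $s$, or it has the value of
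$F|_\pi\sqcap s(G)$ for all $s$.

In the first case~\eqref{eq:A} is true. In the second, write
$F|_\pi=(F_1\land F_2)$. The antecedent yields $F_1\sqcap o(G)$ and
$F_2\sqcap o(G)$, so again~\eqref{eq:A} is true. A valuation
falsifying~\eqref{eq:B} would put both $C_1$ and $C_2$ in the second case. It
would make $F|_\pi\sqcap o(G)$ true and $F|_\rho\sqcap o(G)$ false, contrary to
(B). Hence all tests are tautologies.

\emph{Suppose that (A) fails for $\pi$.} Let $\pi_0$ be the longest prefix of
$\pi$ that can be followed in $F$. Choose a $\pi$-context $C$ whose side formulas
along $\pi_0$ clash with the corresponding conjuncts of $F$. This is possible
because one side formula is a negation and the other a conjunction, and the
clashes persist when $G$ is substituted for $q$. They produce \emph{side letters}
$m_{F',u(G)}$, where $u$ is a side formula. Make all side letters true. Then
$C^*(s)$ has the value of
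\begin{equation}\label{eq:hole}
 F|_{\pi_0}\sqcap(C_0[s](G))
\end{equation}
or of its negation, where $C_0$ is the part of $C$ at $\pi_0$ and the sign does
not depend on $s$.

For the three conjunctions $s$ in~\eqref{eq:A}, the two sides of~\eqref{eq:hole}
clash. Indeed, if $\pi_0\ne\pi$, then $C_0$ has the connective required by the
next step and $F|_{\pi_0}$ does not. If $\pi_0=\pi$, then $C_0[s]=s$ and $F|_\pi$
is not a conjunction. The three formulas $C_0[s]$ are distinct, and they contain
$(q\land q)$, which no side formula does. By Lemma~\ref{lem:inj}, the three
resulting letters are distinct and are not side letters. We can therefore give
them values that falsify~\eqref{eq:A}.

\emph{Suppose that (A) holds and (B) fails for $\pi,\rho$.} Choose $C_1$ and
$C_2$ with clashing side formulas as before, and make all side letters true. The
distinct conjunctions $F|_\pi$ and $F|_\rho$ clash with the distinct negations
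$o(G)$ and $o'(G)$. So the four constituents of~\eqref{eq:B} have the values of
four distinct letters, none of them a side letter. Hence~\eqref{eq:B} can be
falsified.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:central}]
Reconcilability is recursively enumerable, since we can search for the tautology
and the substitutions. For hardness, take a machine $M$ and the formulas
$P_0,Q_0$ of Lemma~\ref{lem:patterns}. Put
\[
 P=(q\land(S_{P_0}\land T_{Q_0})),\qquad Q=(q\land(T_{P_0}\land S_{Q_0})).
\]
Then $P(F)\sqcap Q(G)$ is the conjunction of
\[
 F\sqcap G,\qquad S_{P_0}(F)\sqcap T_{P_0}(G),\qquad T_{Q_0}(F)\sqcap S_{Q_0}(G).
\]
By Lemma~\ref{lem:probe} and the symmetry of $\sqcap$, it is a tautology iff $F$
and $G$ are conjunctive instances of $P_0$ and $Q_0$ whose meet is a tautology.
By Lemma~\ref{lem:patterns}, such $F$ and $G$ exist iff $M$ halts. So, by
Lemma~\ref{lem:meet}(ii), $P$ and $Q$ are reconcilable iff $M$ halts.
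\end{proof}

We can now return to rules.

\begin{theorem}[Undecidability]\label{thm:main}
Suppose that some frame in $\Fr$ has worlds $w\ne v$ with $wR_iv$. Then
admissibility of $\Rule_i(P,Q)$, for Boolean formulas $P,Q$ in the letter $q$, is
$\Pi^0_1$-complete. Moreover, in every system given by a recursively enumerable
set of valid axioms and admissible rules, some admissible rule $\Rule_i(P,Q)$ is
not derivable.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:central}, the first claim follows if we show that
$\Rule_i(P,Q)$ is not admissible iff $P$ and $Q$ are reconcilable.

Let $\sigma$ refute admissibility. Then $T=\sigma p$ is valid. It is a tautology,
since any valuation can be combined with the identity as definitions. The
instance of the conclusion fails somewhere, so there are worlds $u,u'$ with
$\df_uT=P(\df_u\sigma q)$ and $\df_{u'}T=Q(\df_{u'}\sigma q)$. Hence $P$ and $Q$
are reconcilable.

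Conversely, let $T$ be a tautology with $\theta T=P(F)$ and $\theta'T=Q(G)$.
After renaming its letters we may assume that $q$ does not occur in $T$, and then
that $\theta q=F$ and $\theta'q=G$. So $\theta$ unifies $T$ with $P$, and
$\theta'$ unifies $T$ with $Q$. Lemma~\ref{lem:realize} gives a model on the given
frame in which $T\equiv P$ holds at $w$ and $T\equiv Q$ holds at $v$. Thus
substituting $T$ for $p$ refutes admissibility.

For the second claim, the derivable rules of such a system are recursively
enumerable. They are also admissible: if $\sigma\phi$ is valid, then $\sigma$
makes every line of a derivation from $\phi$ valid. So they cannot include all
admissible $\Rule_i(P,Q)$, which do not form a recursively enumerable set.
\end{proof}

Together with Theorem~\ref{thm:dec}(b), this classifies all classes of frames.
Admissibility over $\Fr$ is decidable iff every edge in $\Fr$ is a loop.

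\section{Knowing the \emph{Form}}\label{sec:form}

Gattinger and Wang propose extending their language by an operator for knowing
the whole definition of a formula. An agent may know less than this and still
know enough. If she knows that $p$ means something of the form $F\to F$, she can
see that $p$ is true without knowing $F$. We express this by a new operator,
which combines an existential quantifier with a box in the manner
of~\cite{Wang}:
\[
 \Kt_iP\text{ is true at }w\iff
 \begin{array}{l}\text{there is a tautology $T$ such that $\df_vP$ is}\\
 \text{an instance of $T$ for all $v$ with $wR_iv$.}\end{array}
\]

\begin{theorem}\label{thm:form}
Suppose that some world of a frame in $\Fr$ has at least two $i$-successors. Then
the valid formulas of the language with $\Kt_i$ are not recursively enumerable.
Validity is $\Pi^0_1$-complete for the formulas
\[
 \Kt_ip\to\bigl(\Box_i(p\not\equiv P)\lor\Box_i(p\not\equiv Q)\bigr)
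\]
with $P,Q$ Boolean formulas in the letter $q$.
\end{theorem}
\begin{proof}
We show that this formula has a countermodel iff $P$ and $Q$ are reconcilable. In
a countermodel there are worlds $v,v'$ such that $\df_vp=P(\df_vq)$ and
$\df_{v'}p=Q(\df_{v'}q)$ are instances of one tautology.

Conversely, let $P(F)$ and $Q(G)$ be instances of one tautology. After renaming,
neither $p$ nor $q$ occurs in $F$ or $G$. Let $w$ have at least two
$i$-successors. At one of them define $q$ as $F$ and $p$ as $P(F)$. At all other
worlds define $q$ as $G$ and $p$ as $Q(G)$. Let the remaining letters define
themselves and be true, and give $p$ and $q$ the values of their definitions.
This is a model, and the formula fails at $w$.
\end{proof}

\section{Conclusion and Future Work}

The completeness theorem for PAL with Boolean definitions extends to admissible
rules without boxes. With one box it has no effective extension, as soon as some
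world sees a different world. For frames with a decidable modal logic, two
letters and two equations are both necessary and sufficient for undecidability.

Gattinger and Wang describe their technical work as being mainly about pattern
matching. For rules, the difficulty comes from the combination with knowledge.
Admissibility is decidable for the pattern matching fragment and for single-agent
S5, but one box lets a rule compare two readings of the same tautology.

We leave two questions open. First, although our rules contain two letters, the
tautologies substituted for $p$ may contain many. Our proof therefore does not
settle the problem for a fixed finite vocabulary. Second, the length arguments in
Lemmas~\ref{lem:inj} and~\ref{lem:patterns} depend on comparing definitions
literally. It would be interesting to know which identifications between
definitions, such as commutativity or associativity of $\land$, preserve the
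lower bound.

\begin{thebibliography}{99}

\bibitem{Chagrov} A.~V. Chagrov (1992): \emph{A decidable modal logic with the
undecidable admissibility problem for inference rules}. Algebra and Logic 31.

\bibitem{GW} M.~Gattinger and Y.~Wang (2019): \emph{How to agree without
understanding each other: Public announcement logic with Boolean definitions}.
Proceedings of TARK 2019. arXiv:1907.09105.

\bibitem{Goldfarb} W.~D. Goldfarb (1981): \emph{The undecidability of the
second-order unification problem}. Theoretical Computer Science 13, 225--230.

\bibitem{LV} J.~Levy and M.~Veanes (2000): \emph{On the undecidability of
second-order unification}. Information and Computation 159, 125--150.

\bibitem{PW} M.~S. Paterson and M.~N. Wegman (1978): \emph{Linear unification}.
Journal of Computer and System Sciences 16, 158--167.

\bibitem{Pawlowski} P.~Pawlowski (2026): \emph{Unification for modal logic K is
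undecidable. A short note}. arXiv:2612.01898.

\bibitem{Plaisted} D.~A. Plaisted (1995): \emph{Special cases and substitutes for
rigid E-unification}. Technical report, Max-Planck-Institut f\"ur Informatik.

\bibitem{Plotkin} G.~D. Plotkin (1970): \emph{A note on inductive
generalization}. Machine Intelligence 5, 153--163.

\bibitem{Reynolds} J.~C. Reynolds (1970): \emph{Transformational systems and the
algebraic structure of atomic formulas}. Machine Intelligence 5, 135--151.

\bibitem{Rybakov} V.~V. Rybakov (1997): \emph{Admissibility of Logical Inference
Rules}. Elsevier.

\bibitem{Wang} Y.~Wang (2017): \emph{A new modal framework for epistemic logic}.
Proceedings of TARK 2017. arXiv:1707.08764.

\bibitem{WZ} F.~Wolter and M.~Zakharyaschev (2008): \emph{Undecidability of the
unification and admissibility problems for modal and description logics}. ACM
Transactions on Computational Logic 9(4). arXiv:cs/0609052.

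\end{thebibliography}
\end{document}
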